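# S-ADDOPT: Network-independent escape from local minima over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On strongly convex problems, both S-ADDOPT and stochastic gradient push (SGP) asymptotically match centralized stochastic gradient descent (SGD). This report asks whether the same is true of the time needed to leave local minima and reach a global one, which is exponentially large in the inverse step-size $1/\alpha$. We consider smooth periodic non-convex costs with additive Gaussian gradient noise and let $\alpha\to0$. For S-ADDOPT, the answer is yes on every strongly connected digraph: the time to reach any given set of local minimizers has the same limit laws as for SGD, prefactor included. For SGP, the answer is no. Its escape time over a saddle is the centralized one multiplied by an explicit factor that depends on the network. Unless the network averages in a single step, this factor can be any positive number.

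## I. Introduction

This report concerns $n$ nodes that minimize $F=\frac1n\sum_i f_i$ over a directed graph, where node $i$ sees only noisy gradients of its own cost $f_i$. Qureshi, Xin, Kar, and Khan [1] obtained S-ADDOPT by adding gradient tracking to SGP [2], [3]. For strongly convex costs, they showed that its leading error term does not depend on the network. SGP shares this property [4], so the leading term does not separate the two methods. Both are also run on non-convex problems in [1]. There, a method with a small step-size $\alpha$ may be trapped near a local minimizer for $e^{\Theta(1/\alpha)}$ iterations. We ask: *is the time to get out, and to find a global minimizer, also network-independent?*

Work on network independence is surveyed in [5]. Non-convex guarantees concern the approach to stationary points over digraphs [6] and the escape from saddles [7]; see [8], [9] for recent spectral and high-probability bounds for gradient tracking. These results do not describe transitions between minima. Distributed annealing [10] reaches global minimizers, but its hitting times are not compared with centralized ones. Closest to our expansions are [11], which finds the first-order bias of decentralized SGD for strongly convex costs and symmetric weights, and the one-step analysis in [12]. For centralized dynamics, large deviations give the exponent of the hitting time [13], [14], and the Eyring–Kramers law gives the prefactor for reversible diffusions [15]. We know of no earlier comparison of decentralized and centralized methods at the level of this prefactor.

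The difficulty is that the nodes disagree by $O(\alpha)$. A gradient error of that size can move a barrier by $O(\alpha)$, which changes the escape time by a constant factor. We show that gradient tracking cancels this effect. The analysis uses a corrector as in stochastic approximation [16], a Rényi-divergence bound on rare events [17], Nummelin splitting [18], and the saddle-escape argument of [19]. Our formula for SGP has the form of the logarithmic susceptibility known in physics [20].

Our contributions are the following. (i) We show that S-ADDOPT reaches any set of local minimizers after asymptotically the same random time, and at the same random minimizer, as SGD. Any number of wells may lie on the way. (ii) We compute the factor by which the network changes the escape time of SGP. (iii) We show that this factor is unrestricted on every network that does not average in one step, including those for which the directivity constant $\tau$ of [1] equals $1$. Section II sets up the problem, Section III states the results, and Section IV proves them. Section V gives an example and Section VI concludes.

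**Basic Notation:** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathcal B(x,r)$ for an open ball, $\mathbf 1$ for the vector of $n$ ones, and $\Rightarrow$ for convergence in law. All limits are taken as $\alpha\to0$. The constants $c,C>0$, and those in $O(\cdot)$, may depend on the network, the costs, the noise, and other fixed parameters. They do not depend on $\alpha$, the iteration, or the starting point.

## II. Problem Formulation

The nodes seek to solve
$$\mathbf P:\qquad \min_x\ F(x):=\frac1n\sum_{i=1}^n f_i(x).$$

**Assumption 1.** The weight matrix $B$ is column stochastic, has a positive diagonal, and its digraph is strongly connected.

**Assumption 2.** The costs $f_i:\mathbb R^p\to\mathbb R$ are $C^\infty$ and have a common period in each coordinate. The Hessian of $F$ is nonsingular at every critical point of $F$.

**Assumption 3.** At its iterate $z_k^i$, node $i$ receives $g_k^i=\nabla f_i(z_k^i)+\xi_k^i$. The noises $\xi_k^i\sim\mathcal N(0,\Sigma_i)$ are independent, and $\Sigma:=n^{-2}\sum_i\Sigma_i$ is positive definite.

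By Assumption 1, $B^k$ converges geometrically to $B^\infty=\pi\mathbf 1^\top$, where $\pi>0$. Periodicity provides compactness, and costs given on a bounded region can be extended periodically. Points and distances are taken on the torus, where $F$ has finitely many critical points.

### A. Algorithms and hitting times

We stack the local vectors as the rows of $n\times p$ matrices. All nodes start from the same point $\bar x_0$. Let $Y_k:=\operatorname{diag}(B^k\mathbf 1)$ and $z_k:=Y_k^{-1}x_k$. The methods are
$$\begin{aligned}
\text{S-ADDOPT:}\quad & x_{k+1}=Bx_k-\alpha w_k,\qquad w_{k+1}=Bw_k+g_{k+1}-g_k,\qquad w_0=g_0;\\
\text{SGP:}\quad & x_{k+1}=B(x_k-\alpha g_k);\\
\text{SGD:}\quad & c_{k+1}=c_k-\alpha\Big(\nabla F(c_k)+\tfrac1n\textstyle\sum_i\xi_k^i\Big),\qquad c_0=\bar x_0.
\end{aligned}$$

Fix a sufficiently small $r>0$, depending only on $F$. Let $\mathcal A$ be a nonempty set of local minimizers of $F$, for example the global ones. We denote by $T^i$ the first $k$ at which $z_k^i\in\mathcal B(b,r)$ for some $b\in\mathcal A$, and by $D^i$ that minimizer $b$. The pair $(T^c,D^c)$ is defined in the same way for SGD.

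## III. Main Results

Let $\bar x_k:=\frac1n\sum_i x_k^i$, and let $\delta_k^i:=z_k^i-\bar x_k$ be the disagreement. Let $\mathcal F_k$ be generated by the noises before time $k$. With $Y:=n\operatorname{diag}(\pi)$, define
$$M:=0\ \text{ for S-ADDOPT},\qquad M:=Y^{-1}\sum_{j\ge1}(B^j-B^\infty)\ \text{ for SGP}.$$
The following lemma isolates the difference between the two methods.

**Lemma 1.** *For both methods, $\bar x_{k+1}=\bar x_k-\frac\alpha n\sum_i g_k^i$. Moreover, there are $\beta\in(0,1)$ and $\mathcal F_k$-measurable $U_k,\varepsilon_k$, with $U_0=0$, such that*
$$\delta_k+\alpha Mg_k=U_{k+1}-U_k+\varepsilon_k,\qquad |\delta_k|+|U_k|\le C\alpha\Xi_k,\qquad|\varepsilon_k|\le C\alpha\beta^k\Xi_k,\tag{1}$$
*where $\Xi_k:=1+\sum_{j<k}\beta^{k-j}|\xi_j|$.*

*Proof.* Unrolling the updates gives $x_k=B^kx_0-\alpha\sum_{j<k}K_{k-1-j}g_j$. Here $K_j=(j+1)B^j-jB^{j-1}$ for S-ADDOPT and $K_j=B^{j+1}$ for SGP. The first claim follows from $\mathbf 1^\top K_j=\mathbf 1^\top$.

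Put $E_j:=Y^{-1}(K_j-B^\infty)$. Since $Y^{-1}B^\infty=\frac1n\mathbf 1\mathbf 1^\top$,
$$\delta_k=-\alpha\sum_{j<k}E_{k-1-j}g_j+\varepsilon_k,\qquad \varepsilon_k:=-\alpha(Y_k^{-1}-Y^{-1})\sum_{j<k}K_{k-1-j}g_j.$$
We have $\sum_jE_j=M$. For S-ADDOPT this holds because the sum telescopes:
$$\sum_{j\le l}E_j=(l+1)Y^{-1}(B^l-B^\infty)\to0\quad\text{as }l\to\infty.$$
Hence $U_k:=\alpha\sum_{j<k}\big(\sum_{l\ge k-1-j}E_l\big)g_j$ satisfies the identity in (1). The bounds follow from $|g_j|\le C+|\xi_j|$ once $\beta$ is chosen so that $|E_k|+|Y_k^{-1}-Y^{-1}|\le C\beta^{2k}$. ∎

Thus the disagreement of S-ADDOPT does not accumulate over time, whatever the gradients are. This remains true along the unlikely noise sequences that cause an escape.

**Theorem 1.** *Let Assumptions 1–3 hold and consider S-ADDOPT. For every $\mathcal A$, every $b\in\mathcal A$, and every node $i$,*
$$\sup_{0<\lambda\le\alpha^2}\Big|\,\mathbb E\big[e^{-\lambda T^i};D^i=b\big]-\mathbb E\big[e^{-\lambda T^c};D^c=b\big]\Big|\to0.\tag{2}$$

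In particular, $\mathbb P(D^i=b)-\mathbb P(D^c=b)\to0$. Take any normalization $m_\alpha$ with $\alpha^2m_\alpha\to\infty$. By the continuity theorem for Laplace transforms, $T^i/m_\alpha$ converges in law if and only if $T^c/m_\alpha$ does, and the limits agree. The spectral gap, the directivity constant, and the heterogeneity of the costs therefore do not change the hitting time even by a constant factor.

To state the result for SGP, we use the classical setting of one well and one saddle.

**Assumption 4.** All $\Sigma_i=\sigma^2I_p$. The point $a$ is a local minimizer and $e$ is a critical point of index one. Let $\Omega$ be the component of $\{F<F(e)\}$ that contains $a$. The only critical points in $\overline\Omega$ are $a$ and $e$. Of the two orbits of $\dot x=-\nabla F(x)$ that leave $e$, one ends at $a$ and the other at a different local minimizer.

Let $\gamma$ be the first of these orbits, oriented from $a$ to $e$, and define
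$$I:=\frac{2n}{\sigma^2}\big(F(e)-F(a)\big),\qquad J:=\frac2{\sigma^2}\sum_{i,j}M_{ij}\int_\gamma\big\langle\nabla f_j-2\nabla F,\ \nabla^2f_i\,dx\big\rangle.\tag{3}$$

**Theorem 2.** *Let Assumptions 1–4 hold, let $\bar x_0=a$, and let $\mathcal A$ consist of all other local minimizers. There is a network-independent $m_\alpha$, with $\alpha\log m_\alpha\to I$, such that for every node $i$,*
$$\frac{T^c}{m_\alpha}\Rightarrow\mathcal X,\qquad \frac{T^i}{m_\alpha}\Rightarrow\mathcal X\ \text{ for S-ADDOPT},\qquad\frac{T^i}{m_\alpha}\Rightarrow e^{-J}\mathcal X\ \text{ for SGP},$$
*where $\mathcal X$ is exponential with mean one.*

If all $f_i=F$, the integrand in (3) is $-\frac12d|\nabla F|^2$, so $J=0$. If $B$ is symmetric, then $M$ is symmetric and $M\mathbf 1=0$. In that case $\sigma^2J$ is the increase of $\sum_{ij}M_{ij}\langle\nabla f_i,\nabla f_j\rangle$ from $a$ to $e$. On a general digraph, $J$ depends on the whole path $\gamma$.

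**Corollary 1.** *Fix $F$ and $\sigma$ as in Theorem 2 and consider SGP. If $B=B^\infty$, then $J=0$. Otherwise, $e^{-J}$ takes every value in $(0,\infty)$ as the local costs range over those with average $F$.*

Corollary 1 is proved in Appendix B.

## IV. Convergence Analysis

We describe both methods by a Markov chain on the torus. For a vector field $V$, a symmetric matrix field $S$, and small $|t|$, let $\mathbb P^t_x$ be the law of the chain
$$c_{k+1}=c_k-\alpha\nabla F(c_k)+\alpha tV(c_k)+\alpha\big(\Sigma+tS(c_k)\big)^{1/2}\eta_k,\qquad c_0=x,\tag{4}$$
where the $\eta_k$ are independent standard Gaussians. The case $t=0$ is SGD. We call the case $t=\alpha$ the *reference chain*.

For S-ADDOPT we take $V=0$ and $S=0$, so its reference chain is SGD. We treat SGP under Assumption 4 and write $\bar\sigma^2:=\sigma^2/n$. Its fields $V,S$ are smooth and satisfy
$$|V|+|S|\le C|\nabla F|,\qquad \frac2{\bar\sigma^2}\int_\gamma\langle W,dx\rangle=J,\qquad\text{where } W:=V+\bar\sigma^{-2}S\nabla F.\tag{5}$$

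Given $R>0$, choose $C_R$ so that $\mathbb P(|\xi_k|>C_R\alpha^{-1/2})\le e^{-2R/\alpha}$. Define
$$\mathcal E_k:=\{|\xi_j|\le C_R\alpha^{-1/2}\text{ for all }j<k\},\qquad\omega_k:=\alpha^2\Xi_k^2+\alpha(1-\sqrt\alpha)^k.$$
For each method there is an adapted sequence $s_k$ such that $s_{k+1}$ is Gaussian given $\mathcal F_k$ and, on $\mathcal E_k$,
$$\begin{aligned}
|z_k^i-s_k|&\le C\sqrt\alpha,\\
\mathbb E[s_{k+1}\mid\mathcal F_k]&=s_k-\alpha\nabla F(s_k)+\alpha^2V(s_k)+O(\alpha\omega_k),\\
\operatorname{Cov}(s_{k+1}\mid\mathcal F_k)&=\alpha^2\big(\Sigma+\alpha S(s_k)+O(\alpha^2)\big).
\end{aligned}\tag{6}$$
It starts at $s_0=\bar x_0$ for S-ADDOPT and at $s_0=\bar x_0+O(\alpha)$ for SGP. Appendix A derives (5) and (6).

We need two lemmas. The first says that $s$ and the reference chain assign nearly the same probability even to exponentially rare events.

**Lemma 2.** *Let $N=\lfloor\alpha^{-5/2}\rfloor$. Uniformly in $k$ and in measurable $\psi$ with values in $[0,1]$, on $\mathcal E_k$,*
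$$\mathbb E[\psi(s_k,\dots,s_{k+N})\mid\mathcal F_k]=\big(1+O(\alpha^{1/4})\big)\,\mathbb E^\alpha_{s_k}[\psi(c_0,\dots,c_N)]+O(e^{-R/\alpha}).$$

*Proof.* We condition on $\mathcal F_k$, and all sums run over $k\le j<k+N$. On $\mathcal E_k$ we have $\Xi_k^4\le C\alpha^{-2}\le CN$. Young's convolution inequality then gives $\sum\Xi_j^4\le C(N+\sum|\xi_j|^4)$. The quantity $(\sum|\xi_j|^4)^{1/4}$ is a $1$-Lipschitz function of the noises with mean $O(N^{1/4})$. By Gaussian concentration, $\sum|\xi_j|^4\le CN$ except with probability $e^{-c\sqrt N}$. Hence, for some constant $C_1$ and except with probability $O(e^{-R/\alpha})$, the event $\mathcal E_{k+N}$ holds and
$$\sum\omega_j^2\le C_1\alpha^{3/2}.$$

Let $\zeta$ be the first $j\ge k$ at which $\mathcal E_j$ fails or $\omega_k^2+\dots+\omega_j^2>C_1\alpha^{3/2}$. Let $s'$ equal $s$ up to time $\zeta$ and then continue as the reference chain with fresh noise. It suffices to prove the claim for $s'$.

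For each $j<\min(\zeta,k+N)$, divide the reference transition density from $s_j$ to $s_{j+1}$ by the actual conditional density of $s_{j+1}$. Let $L$ be the product of these ratios. Under $L\,d\mathbb P$, the sequence $s'$ is the reference chain.

Two Gaussian densities $\varphi_0,\varphi_1$, with covariances $\Lambda_0,\Lambda_1$ and means differing by $h$, satisfy
$$\int\varphi_1^q\varphi_0^{1-q}=\Big(\frac{(\det\Lambda_0)^q(\det\Lambda_1)^{1-q}}{\det\Lambda}\Big)^{1/2}e^{\frac{q(q-1)}2h^\top\Lambda^{-1}h}\le e^{Cq^2(|h|^2+|\Lambda_1-\Lambda_0|^2)},\tag{7}$$
where $\Lambda=q\Lambda_0+(1-q)\Lambda_1$. The inequality holds when $|q|\ge1$, both covariances are close to $\Sigma$, and $|q||\Lambda_1-\Lambda_0|$ is small.

Put $q=\alpha^{-5/4}$. Apply (7) to each increment divided by $\alpha$, with exponents $q$ and $1-q$. By (6) and $\alpha^2\le\omega_j$,
$$\mathbb EL^q\le e^{Cq^2\alpha^{3/2}},\qquad\mathbb EL^{1-q}\le e^{Cq^2\alpha^{3/2}}.$$
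Set $u=\mathbb E\psi(s')$ and $v=\mathbb E[L\psi(s')]$. Hölder's inequality gives
$$v\le e^{C\alpha^{1/4}}u^{1-1/q},\qquad u\le e^{C\alpha^{1/4}}v^{1-1/q}.$$
Since $R/(\alpha q)=R\alpha^{1/4}$, either $u,v\le e^{-R/\alpha}$ or $u/v=1+O(\alpha^{1/4})$. ∎

Lemma 2 extends to stopping times by summing over their values. The second lemma says that the chain quickly settles in some well and forgets how it got there.

**Lemma 3.** *Let $t\in\{0,\alpha\}$ and $\ell:=2\lceil\alpha^{-9/8}\rceil$. The following hold under $\mathbb P_x^t$, uniformly in $x$.*

*(a) With probability $1-o(1)$, the chain enters $\mathcal B(a,2r)$ for some local minimizer $a$ by time $\ell/2$.*

*(b) Let $a$ be a local minimizer and $x\in\mathcal B(a,2r)$. With probability $1-o(1)$, the chain stays in $\mathcal B(a,3r)$ until time $\alpha^{-3}$ and visits $\mathcal B(a,r/2)$ by time $\ell$.*

*(c) There is a probability measure $\nu_a$ such that, for all $x\in\mathcal B(a,2r)$ and $\ell/2\le k\le\ell$,*
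$$\mathbb P^t_x\big(c_k\in\cdot\,;\ c_0,\dots,c_k\in\mathcal B(a,3r)\big)\ge(1-o(1))\,\nu_a.$$

*Proof.* Call the noise *regular* if $|\eta_k|\le\alpha^{-1/4}$ for all $k$, and $|\alpha\sum\eta_k|\le\alpha^{1/4}$ over every interval of at most $\lceil1/\alpha\rceil$ steps. Up to time $\alpha^{-3}$, this has probability $1-o(1)$. For regular noise, Gronwall's inequality shows that the chain follows the gradient flow to within $C\alpha^{1/4}$ over each such interval. In addition, the one-step map has Jacobian $I_p-\alpha\nabla^2F+O(\alpha^{7/4})$. The flow contracts $\mathcal B(a,3r)$ toward $a$, which proves (b).

For (c), start chains at all times $-k\in[-\ell,-\ell/2]$ and from all $x\in\mathcal B(a,2r)$, with the same noise. For regular noise, the one-step map is $(1-c\alpha)$-Lipschitz on $\mathcal B(a,3r)$. At time $-1$, all these chains are therefore within $\alpha^2$ of one random point $X\in\mathcal B(a,r/2)$. The last step is Gaussian with standard deviation of order $\alpha$. Thus the infimum of its densities over starting points within $\alpha^2$ of $X$ has mass $1-o(1)$ in $\mathcal B(a,3r)$. Averaging this infimum over the regular earlier noise and normalizing gives $\nu_a$.

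For (a), divide $[0,\ell/2]$ into $O(\alpha^{-1/8})$ intervals of $\lceil1/\alpha\rceil$ steps. For regular noise, $F$ rises by at most $C\alpha^{1/4}$ over each of them. It falls by at least $c$ over any interval in which the chain visits a point outside the $r$-balls around the critical points. Only $O(1)$ intervals can be of this kind. Hence the chain spends $m\ge c\ell$ consecutive steps in one ball $\mathcal B(e',r)$ around a critical point $e'$.

It remains to rule out that $H=\nabla^2F(e')$ has an eigenvector $v$ with a negative eigenvalue. Let $\Delta_k$ be the difference of two trajectories in this ball that share noises with $|\eta_k|\le\alpha^{-1/4}$. For $\kappa(\Delta):=-\Delta^\top H\Delta$,
$$\kappa(\Delta_{k+1})=\kappa(\Delta_k)+2\alpha|H\Delta_k|^2+O(\alpha r+\alpha^{7/4})|\Delta_k|^2\ge(1+c\alpha)\kappa(\Delta_k).$$
Since $\kappa(v)>0$, the set of starting points that stay for $m$ steps meets each line parallel to $v$ in a set of diameter at most $Ce^{-c\alpha m}$. Condition on the later noises. The preceding Gaussian step lands in this set with probability at most $C\alpha^{-1}e^{-c\alpha m}$. A union bound over the starting time and $e'$ proves (a). ∎

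### A. Proof of Theorem 1

Let $(\hat T,\hat D)$ be the hitting time and destination of the reference chain, with radius $2r$ in place of $r$. Let $(\hat T^s,\hat D^s)$ be those of $s$. We prove, for both methods, that
$$\sup_{0<\lambda\le\alpha^2}\Big|\mathbb E[e^{-\lambda T^i};D^i=b]-\mathbb E^\alpha_{s_0}[e^{-\lambda\hat T};\hat D=b]\Big|\to0.\tag{8}$$

**Step 1. The range of $\lambda$.** Join any $x$ to $\mathcal A$ by $\lceil1/\alpha\rceil$ equal steps along a segment. From within $\alpha$ of one of these points, the chain moves to within $\alpha$ of the next with probability at least $c$. It follows that $\sup_x\mathbb E_x^\alpha\hat T\le e^{R_0/\alpha}$ for some $R_0>0$. Put $\lambda_0:=e^{-2R_0/\alpha}$ and $R:=3R_0$. Steps 2–4 hold uniformly for $\lambda\in[\lambda_0,\alpha^2]$.

**Step 2. A finite Markov chain.** Introduce an independent clock that has not rung by time $k$ with probability $e^{-\lambda k}$. Stop the reference chain at $\hat T$ or when the clock rings. The terminal symbol is $\hat D$ if the clock has not rung, and $\partial$ otherwise. It equals $b$ with probability $\mathbb E^\alpha_{s_0}[e^{-\lambda\hat T};\hat D=b]$.

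Divide time into blocks of length $\ell$. Let $\Pi(x,dy)$ be the sub-probability kernel of a block in which the chain is not stopped. By Lemma 3(a), (c) and the strong Markov property,
$$\Pi(x,\cdot)=\sum_{a\notin\mathcal A}\phi_a(x)\nu_a+\Pi_0(x,\cdot).$$
Here $a$ runs over local minimizers, $\phi_a\ge0$, and $\Pi_0$ is nonnegative with mass $o(1)$, uniformly in $x$.

Using independent randomness, give a surviving block from $x$ to $y$ the *mark* $a$ with probability $\phi_a(x)\nu_a(dy)/\Pi(x,dy)$. Given the earlier history and the mark $a$, the endpoint of the block has law $\nu_a$. The successive marks, followed by the terminal symbol, therefore form a finite absorbing Markov chain. Call its transition matrix $Q$.

A block survives unmarked with conditional probability $o(1)$, and $\alpha^{-5/2}/\ell\gg1/\alpha$. So, from any start, either two symbols or the terminal symbol appear within $\alpha^{-5/2}$ steps, except with probability $O(e^{-R/\alpha})$.

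**Step 3. Transition counts.** Apply the same stopping and marking rules to $s$, and call the resulting symbols $Z_1,Z_2,\dots$. Condition on the history up to the time $k$ of the mark $Z_{j-1}$, with $k=0$ when $j=1$. Apply Lemma 2 to the next symbol and to the next two symbols. On $\mathcal E_k$, for every mark $a$ and every symbol $a'$, we get
$$\mathbb P(Z_j=a,Z_{j+1}=a'\mid\text{history})=(1+o(1))\,\mathbb P(Z_j=a\mid\text{history})\,Q(a,a')+O(e^{-R/\alpha}).$$
The expected number of marks is $O(1/\lambda)$. The expected number of marks at which $\mathcal E_k$ fails is at most $\sum_kke^{-\lambda k}e^{-2R/\alpha}=o(1)$.

Let $\mu(a)$ be the expected number of marks $a$, and let $\mu(a,a')$ be the expected number of transitions from $a$ to $a'$. Taking expectations and summing over $j$ gives
$$\mu(a,a')=(1+o(1))\,\mu(a)Q(a,a')+o(1).$$
We also have $\sum_{a'}\mu(a,a')=\mu(a)$. Absorb the factors $1+o(1)$ into $Q$ and normalize the rows. This yields a stochastic matrix $\tilde Q$, with the same absorbing states, such that
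$$\tilde Q(a,a')=(1+o(1))Q(a,a'),\qquad\mu(a,a')=\mu(a)\tilde Q(a,a')+o(1).\tag{9}$$

**Step 4. Absorption probabilities.** Let $u(\cdot)$ and $\tilde u(\cdot)$ be the probabilities of absorption at $b$ under $Q$ and $\tilde Q$. We use the spanning-forest formula [13, Ch. 6, §3]: in a finite absorbing chain, each absorption probability is a ratio of two sums of products of transition probabilities, with one factor for each non-absorbing state. By (9), it gives $\tilde u=(1+o(1))u$.

Telescoping $\tilde u(Z_j)$, and using (9) and $\tilde Q\tilde u=\tilde u$, we obtain
$$\mathbb E[e^{-\lambda\hat T^s};\hat D^s=b]=\mathbb E\tilde u(Z_1)+\sum_{a,a'}\mu(a,a')\big(\tilde u(a')-\tilde u(a)\big)=\mathbb Eu(Z_1)+o(1).$$
By Lemma 2, the law of $Z_1$ is within $o(1)$ of its law for the reference chain. Hence
$$\mathbb E[e^{-\lambda\hat T^s};\hat D^s=b]=\mathbb E^\alpha_{s_0}[e^{-\lambda\hat T};\hat D=b]+o(1).\tag{10}$$

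**Step 5. Return to the nodes.** At $\lambda=\lambda_0$, both sides of (10) sum over $b$ to $1-o(1)$, by Step 1. By monotonicity in $\lambda$, (10) extends uniformly to $\lambda<\lambda_0$.

It also follows that $\hat T^s\le1/\lambda_0$ with probability $1-o(1)$. With probability $1-o(1)$, moreover, $\mathcal E_k$ holds for all $k\le2/\lambda_0$. Apply Lemmas 2 and 3(b) at time $\hat T^s$, together with the first line of (6). With probability $1-o(1)$,
$$\hat T^s\le T^i\le\hat T^s+\ell\qquad\text{and}\qquad D^i=\hat D^s.$$
Since $\lambda\ell\le\alpha^2\ell\to0$, this proves (8).

For S-ADDOPT, the reference chain is SGD started at $\bar x_0$. By Lemma 3(b), we may replace $(\hat T,\hat D)$ with $(T^c,D^c)$, and (2) follows. ∎

### B. Proof of Theorem 2

All chains in this proof start at $s_0=a+O(\alpha)$. Let $N$ now be a multiple of $\ell$ with $N\sim\alpha^{-9/4}$, and put $A:=\{N<\hat T\le2N\}$. The main task is to show that
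$$\mathbb P^\alpha(A)/\mathbb P^0(A)\to e^J.\tag{11}$$
We estimate the probability of $A$ under the much larger perturbations $\pm t$, where $t:=\alpha^{1/3}$, and then interpolate.

**Step 1. A first-order correction to $F$.** Let $\varphi_u$ be the flow of $-\nabla F$. On the basin of $a$, which contains $\overline\Omega\setminus\{e\}$, define
$$G_0(x):=\int_0^\infty\langle W,\nabla F\rangle(\varphi_ux)\,du.$$
The spatial derivatives of $\varphi_u$ decay exponentially, locally uniformly on the basin. Thus $G_0$ is $C^2$ and $\langle\nabla G_0-W,\nabla F\rangle=0$.

By (5), a piece of an orbit contributes to $G_0$ at most $C$ times the drop of $F$ along it. In particular, $G_0(x)=O(|x-a|^2)$. As $x\to e$ within $\overline\Omega\setminus\{e\}$, the part of the orbit of $x$ below any fixed level under $F(e)$ converges to the corresponding part of $\gamma$. Therefore $G_0(x)\to w:=\int_\gamma\langle W,dx\rangle$.

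For small $\epsilon>0$, take a smooth cutoff $\vartheta$ with values in $[0,1]$ that vanishes on $\mathcal B(e,\epsilon)$, equals $1$ outside $\mathcal B(e,2\epsilon)$, and has $|\nabla\vartheta|\le C/\epsilon$. Then $G_1:=w+\vartheta(G_0-w)$ is $C^2$ near $\overline\Omega$, and
$$\langle\nabla G_1-W,\nabla F\rangle=(G_0-w)\langle\nabla\vartheta,\nabla F\rangle-(1-\vartheta)\langle W,\nabla F\rangle.$$
This vanishes outside $\mathcal B(e,2\epsilon)$. On $\overline\Omega\cup\mathcal B(e,\epsilon)$ it is at least $-\Lambda_\epsilon|\nabla F|^2$, with $\epsilon^2\Lambda_\epsilon\to0$ as $\epsilon\to0$. Here we used $G_0\to w$ and the bound $|\nabla F|\ge c\epsilon$ on the support of $\nabla\vartheta$.

On $\mathcal B(e,2\epsilon)$, the values of $F$ lie within $C\epsilon^2$ of $F(e)$. Choose a smooth $\phi$ with $\phi'\ge\epsilon$ everywhere, $\phi'\ge\Lambda_\epsilon+\epsilon$ on this range, and $\phi(F(e))-\phi(F(a))\le C(\epsilon+\epsilon^2\Lambda_\epsilon)$. Then $G:=G_1+\phi(F)$ satisfies, on a neighborhood of $\overline\Omega$,
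$$\langle\nabla G-W,\nabla F\rangle\ge\tfrac\epsilon2|\nabla F|^2,\qquad|\nabla G|\le C_\epsilon|\nabla F|,\qquad G(e)-G(a)\le w+\epsilon',\tag{12}$$
where $\epsilon'\to0$ as $\epsilon\to0$.

**Step 2. Upper bounds.** Fix $\epsilon$. Near $e$, use Morse coordinates in which $F=F(e)-u_1^2+|u'|^2$ and $\overline\Omega=\{u_1\ge|u'|\}$. Let $\mathcal W$ be a thin open neighborhood of $\overline\Omega$, with the points near $e$ that have $u_1\le0$ removed. Every point of $\partial\Omega\setminus\{e\}$ is a regular point of $F$. Hence $F\ge F(e)$ on $\partial\mathcal W$, with equality only at $e$. We take $\mathcal W$ so thin that it misses the target balls and (12) holds near its closure. Extend $G$ from there to a $C^2$ function on the torus.

Put $\Phi:=2\bar\sigma^{-2}(F-tG)$. Taylor's formula and Gaussian integration give
$$\mathbb E_x^t\,e^{\Phi(c_1)/\alpha}\le e^{\Phi(x)/\alpha+\mathcal H(x)+C\alpha},\qquad\mathcal H:=\langle\nabla\Phi,tV-\nabla F\rangle+\tfrac12\nabla\Phi^\top(\bar\sigma^2I_p+tS)\nabla\Phi.$$
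On $\mathcal W$, by (5) and (12),
$$\mathcal H=\frac{2t}{\bar\sigma^2}\langle W-\nabla G,\nabla F\rangle+O(t^2|\nabla F|^2)\le-ct|\nabla F|^2.$$
Thus $X_k:=e^{(\Phi(c_k)-\Phi(a))/\alpha}$ has nonpositive drift in $\mathcal W$, except in balls of radius $C\sqrt{\alpha/t}$ around $a$ and $e$. In the ball around $a$, the conditional mean of $X_{k+1}$ is at most $e^{C/t}$. Let $\theta$ be the first time the chain leaves $\mathcal W$ or enters the ball around $e$. Then
$$\mathbb E^tX_{\theta\wedge2N}\le(2N+1)e^{C/t}.$$

Except with probability $2Ne^{-2I/\alpha}$, the first $2N$ steps all have length at most $C\sqrt\alpha=o(t)$. By compactness, $\min_{\partial\mathcal W}\Phi\ge\Phi(e)-o(t)$. On the ball around $e$ we have $\Phi\ge\Phi(e)-C\alpha/t$. So on $A$, outside the exceptional event, $\theta\le2N$ and $\Phi(c_\theta)\ge\Phi(e)-o(t)$.

By (5) and (12), $\Phi(e)-\Phi(a)\ge I-t(J+2\epsilon'/\bar\sigma^2)$. We apply Markov's inequality, note that $\alpha/t=o(t)$, and use that $\epsilon$ is arbitrary. Repeating the argument for $(-V,-S)$, we obtain
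$$\alpha\log\mathbb P^{\pm t}(A)\le-I\pm tJ+o(t).\tag{13}$$

**Step 3. A lower bound.** By Lemma 3(b), SGD stays in $\mathcal B(a,3r)$ until time $N$ with probability at least $\frac12$. From its position at that time, construct a Lipschitz path $\varrho$ of duration $O(\log\frac1\alpha)$ with three pieces:

- It descends by the gradient flow to within $\alpha$ of $a$.
- It climbs $\gamma$ by $\dot\varrho=\nabla F(\varrho)$, from within $\alpha$ of $a$ to within $\alpha$ of $e$.
- It descends the other orbit, from within $\alpha$ of $e$ to within $r$ of $\mathcal A$.

Join the pieces by segments traversed in unit time. Then $\frac1{2\bar\sigma^2}\int|\dot\varrho+\nabla F(\varrho)|^2\le I+O(\alpha^2)$.

Restart time at $0$, and let $\tilde{\mathbb P}$ be the law of $c_k=\varrho(\alpha k)+\alpha\bar\sigma\sum_{j<k}\eta_j$ over this duration. The density of SGD with respect to $\tilde{\mathbb P}$ is
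$$\exp\Big(-\sum\langle h_k,\eta_k\rangle-\frac12\sum|h_k|^2\Big),\qquad\bar\sigma h_k:=\frac{\varrho(\alpha k+\alpha)-\varrho(\alpha k)}\alpha+\nabla F(c_k).$$
The $h_k$ are bounded and predictable. By Kolmogorov's and Chebyshev's inequalities, with $\tilde{\mathbb P}$-probability at least $\frac12$,
$$\max_k|c_k-\varrho(\alpha k)|\le\alpha^{2/5}\qquad\text{and}\qquad\Big|\sum\langle h_k,\eta_k\rangle\Big|\le\alpha^{-3/5}.$$
On this event the target is reached, and $\frac12\sum|h_k|^2\le I/\alpha+O(\alpha^{-3/5}\log\frac1\alpha)$. Hence
$$\alpha\log\mathbb P^0(A)\ge-I-o(t).\tag{14}$$

**Step 4. Interpolation.** For $|v|\le t$, let $L_v$ be the density of $\mathbb P^v$ with respect to $\mathbb P^0$ over $2N$ steps. Expanding the Gaussian log-densities in $v$ and using (5),
$$|\log L_v-v\Psi|\le Cv^2\Gamma,\qquad\Psi:=\partial_v\log L_v\big|_{v=0},\qquad\Gamma:=\sum_{k<2N}|\nabla F(c_k)|^2(1+|\eta_k|^2),\tag{15}$$
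where the $\eta_k$ are the noises under $\mathbb P^0$. Under this law,
$$F(c_{k+1})-F(c_k)\le-\alpha|\nabla F(c_k)|^2+\alpha\bar\sigma\langle\nabla F(c_k),\eta_k\rangle+C\alpha^2(1+|\eta_k|^2).$$
Recall that $\mathbb Ee^{\langle h,\eta\rangle+\kappa|\eta|^2}\le e^{|h|^2+2p\kappa}$ for $0\le\kappa\le\frac14$. For a small constant $\kappa_1$ and a much smaller constant $\kappa_2$, it follows that
$$\mathbb E^0\Big[\exp\Big(\kappa_1\tfrac{F(c_{k+1})-F(c_k)}\alpha+\kappa_2|\nabla F(c_k)|^2(1+|\eta_k|^2)\Big)\,\Big|\,c_k\Big]\le e^{C\alpha}.$$
Since $F$ is bounded, $\mathbb E^0e^{\kappa_2\Gamma}\le e^{C/\alpha+C\alpha N}$. So $\mathbb P^0(\Gamma>C_2\alpha N)\le e^{-\alpha N}$ for some $C_2$. By (7), $\mathbb E^0L_\alpha^2\le e^{C\alpha^2N}$, so the same event has $\mathbb P^\alpha$-probability at most $e^{-\alpha N/3}$. As $\alpha N\sim\alpha^{-5/4}$, both probabilities are $o(\mathbb P^0(A))$. We may therefore replace $A$ by $A':=A\cap\{\Gamma\le C_2\alpha N\}$.

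On $A'$ we have $t^2\Gamma=O(\alpha^{-7/12})=o(t/\alpha)$. Combining (13)–(15) gives
$$\frac\alpha t\log\mathbb E^0[e^{\pm t\Psi}\mid A']\le\pm J+o(1).$$
By the power-mean inequality,
$$\mathbb E^0[e^{-t\Psi}\mid A']^{-\alpha/t}\le\mathbb E^0[e^{\alpha\Psi}\mid A']\le\mathbb E^0[e^{t\Psi}\mid A']^{\alpha/t}.$$
The middle term thus tends to $e^J$. Since $L_\alpha=e^{\alpha\Psi+o(1)}$ on $A'$, this proves (11). Also, $\mathbb P^0(A')^2\le\mathbb E^0[e^{t\Psi};A']\,\mathbb E^0[e^{-t\Psi};A']$, so (13)–(15) give $\alpha\log\mathbb P^0(A)\to-I$.

**Step 5. The exponential law.** For $v\in\{0,\alpha\}$, mark the blocks of the chain $\mathbb P^v$ as in Section IV-A, without the clock. The only mark is $a$. Let $q_v$ be the probability, starting from $\nu_a$, of reaching the target before the next mark.

By Lemma 3, each block up to time $2N$ is marked with probability $1-o(1)$. A run of $N/\ell-1$ surviving unmarked blocks has probability $O(e^{-N/\ell})=o(\mathbb P^0(A))$. Decompose $A$ according to the last mark. Each escape duration of at most $N-\ell$ is compatible with exactly $N/\ell$ positions of that mark. Hence
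$$\mathbb P^v(A)=(1+o(1))\,\frac N\ell\,q_v.$$
Thus $q_\alpha/q_0\to e^J$, and $m_\alpha:=\ell/q_0$ satisfies $\alpha\log m_\alpha\to I$. This $m_\alpha$ is defined from SGD alone.

There is at least one mark with probability $1-o(1)$, and the number of marks is then geometric with parameter $q_v$. The expected number of surviving unmarked blocks is $o(1)$ times the expected number of blocks. Therefore $q_v\hat T/\ell\Rightarrow\mathcal X$ under $\mathbb P^v$, from any start in $\mathcal B(a,2r)$. The theorem follows from Lemma 3(b) for SGD and from (8) for the two decentralized methods. ∎

## V. Numerical Example

Let $p=1$ and $n\ge3$, and let $F$ be $2\pi$-periodic and satisfy Assumptions 2 and 4. Split it as
$$f_j(x)=F(x)+\kappa\cos(x+2\pi j/n).$$
Let $B$ be circulant, with eigenvalue $\upsilon$ on the vector $(e^{2\pi\mathrm ij/n})_j$. Such a $B$ is doubly stochastic, so $\tau=1$. The matrix $M$ of SGP has zero row and column sums, and it has eigenvalue $\upsilon/(1-\upsilon)$ on this vector. Formula (3) becomes
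$$J=\frac{n\kappa^2}{\sigma^2}\,(e-a)\,\operatorname{Im}\frac{\upsilon}{1-\upsilon},$$
where $e-a$ is the signed length of $\gamma$. On the directed ring with weights $\frac12$, the imaginary part is $-\cot(\pi/n)$.

The table takes $n=16$, $\kappa=\sigma/4$, and $e-a=1$, with the uniform out-degree weights of [1], self-loops included. Its entries are limiting escape times relative to SGD. They are computed from the formula and are not simulations.

| Network | Node $i$ sends to | S-ADDOPT | SGP |
|---|---|---|---|
| Undirected ring | $i\pm1$ | 1 | 1 |
| Exponential graph | $i+1,\ i+2,\ i+4,\ i+8$ | 1 | 1.94 |
| Directed ring | $i+1$ | 1 | 153 |
| Reversed ring | $i-1$ | 1 | 1/153 |

The last two networks have the same spectrum and the same directivity constant. Reversing the links changes the escape time of SGP by a factor of about $23{,}000$ and leaves that of S-ADDOPT unchanged.

## VI. Conclusions

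Gradient tracking extends network independence to the exponentially long times on which a non-convex problem is solved globally. S-ADDOPT asymptotically reproduces the hitting times and destinations of SGD, while the escape time of SGP keeps the factor $e^{-J}$. These results are for a fixed network, and we have not quantified how small $\alpha$ must be in terms of that network. The proofs use additive Gaussian noise. State-dependent sampling noise remains open.

## Appendix A: Developing the Reference Chain

All bounds below hold on $\mathcal E_k$, where $\Xi_j\le C\alpha^{-1/2}$ for $j\le k$. All remainders are $\mathcal F_k$-measurable.

**Step 1. The push-sum transient.** Let $d_0=0$ and $d_{k+1}=(1-\sqrt\alpha)d_k+\varepsilon_k$, and put $\hat U_k:=U_k+d_k$. By Lemma 1,
$$\hat U_{k+1}-\hat U_k=\delta_k+\alpha Mg_k-\sqrt\alpha\,d_k,\qquad|d_k|\le C\sqrt\alpha(1-\sqrt\alpha)^k.\tag{16}$$
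Hence $|\delta_k|+|\hat U_k|\le C\sqrt\alpha$. Moreover, each of $|\delta_k|^2$, $\sqrt\alpha|d_k|$, and $\alpha\Xi_k|\hat U_k|$ is $O(\omega_k)$.

**Step 2. The corrected average.** Define $\tilde x_0:=\bar x_0$ and
$$\tilde x_{k+1}:=\bar x_{k+1}+\frac\alpha n\sum_i\nabla^2f_i(\bar x_k)\hat U_{k+1}^i.$$
Taylor's formula gives
$$\bar x_{k+1}-\bar x_k=-\alpha\nabla F(\bar x_k)-\frac\alpha n\sum_i\nabla^2f_i(\bar x_k)\delta_k^i-\frac\alpha n\sum_i\xi_k^i+O(\alpha\omega_k).$$
Since $|\bar x_k-\bar x_{k-1}|\le C\alpha\Xi_k$, the correction $\tilde x-\bar x$ changes in one step by
$$\frac\alpha n\sum_i\nabla^2f_i(\bar x_k)(\hat U^i_{k+1}-\hat U^i_k)+O(\alpha\omega_k).$$
Adding the two and using (16), the terms in $\delta_k$ cancel. Write $A_j:=\sum_iM_{ij}\nabla^2f_i$ and $V_0:=\frac1n\sum_jA_j\nabla f_j$. Using $|\tilde x_k-\bar x_k|\le C\alpha|\hat U_k|$, we obtain
$$\tilde x_{k+1}=\tilde x_k-\alpha\nabla F(\tilde x_k)+\alpha^2V_0(\tilde x_k)-\frac\alpha n\sum_j\big(I_p-\alpha A_j(\bar x_k)\big)\xi_k^j+O(\alpha\omega_k).\tag{17}$$
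For S-ADDOPT, all $A_j$ vanish, and $s:=\tilde x$ satisfies (6) with $V=0$ and $S=0$.

For SGP, $\tilde x$ satisfies (6) with the fields $V_0$ and $S_0:=-\frac{2\bar\sigma^2}n\sum_jA_j$. The corresponding field
$$W_0:=V_0+\bar\sigma^{-2}S_0\nabla F=\frac1n\sum_jA_j(\nabla f_j-2\nabla F)$$
has $2\bar\sigma^{-2}\int_\gamma\langle W_0,dx\rangle=J$.

**Step 3. Recentering SGP.** Choose a smooth periodic vector field $\chi$, with Jacobian $\chi'$, such that at every critical point of $F$,
$$\chi=-(\nabla^2F)^{-1}V_0,\qquad\chi'=-S_0/(2\bar\sigma^2).$$
Define $s_0:=\tilde x_0+\alpha\chi(\tilde x_0)$ and
$$s_{k+1}:=\tilde x_k+\alpha\chi(\tilde x_k)+\big(I_p+\alpha\chi'(\tilde x_k)\big)(\tilde x_{k+1}-\tilde x_k).$$
Then $s_{k+1}$ is Gaussian given $\mathcal F_k$. Since $|\tilde x_k-\tilde x_{k-1}|\le C\alpha\Xi_k$, we have $s_k=\tilde x_k+\alpha\chi(\tilde x_k)+O(\alpha\omega_k)$. Substituting (17) gives (6) with
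$$V=V_0+\nabla^2F\,\chi-\chi'\nabla F,\qquad S=S_0+\bar\sigma^2(\chi'+\chi'^\top).$$
Both fields vanish at the critical points, which are nondegenerate, so $|V|+|S|\le C|\nabla F|$. Finally, $W=W_0+\nabla\langle\chi,\nabla F\rangle$, and $\langle\chi,\nabla F\rangle$ vanishes at $a$ and $e$. This proves (5). ∎

## Appendix B: Proof of Corollary 1

If $B=B^\infty$, then $M=0$ and $J=0$. Now let $B\ne B^\infty$.

We first show that the form $u^\top Mv$ is nonzero on vectors whose entries sum to zero. If it vanished there, $Mv$ would be a multiple of $\mathbf 1$ for every such $v$. Then $YMv=\sum_{j\ge1}B^jv$ would be a multiple of $\pi$ with zero sum, and hence zero. Multiplying by $I_n-B$ gives $Bv=0$. Together with $B\pi=\pi$, this forces $B=B^\infty$.

Take $f_i=F+\kappa h_i$ with $\sum_ih_i=0$. Then $J$ is a polynomial in $\kappa$ of degree at most two that vanishes at $\kappa=0$. Its coefficient of $\kappa^2$ is
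$$J_2=\frac2{\sigma^2}\sum_{i,j}M_{ij}\int_\gamma\langle\nabla h_j,\nabla^2h_i\,dx\rangle.$$
By continuity in $\kappa$, it suffices to realize both signs of $J_2$.

If $u^\top Mu\ne0$ for some zero-sum $u$, take $h_i=u_i\psi$ with $\psi$ smooth and periodic. Then
$$J_2=\sigma^{-2}u^\top Mu\,\big(|\nabla\psi(e)|^2-|\nabla\psi(a)|^2\big),$$
which can have either sign.

Otherwise, pick zero-sum $u,v$ with $u^\top Mv\ne0$. Let $\psi$ be supported in a small ball around $e$, with $\nabla\psi(e)\ne0$. Let $\tilde\psi$ be smooth, periodic, and affine on that ball with gradient $\nabla\psi(e)$. Then $h_i=u_i\psi\pm v_i\tilde\psi$ gives $J_2=\pm2\sigma^{-2}u^\top Mv\,|\nabla\psi(e)|^2$, and the corollary follows. ∎
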